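# Connected Subspace Clustering on Grids: Tight Hardness and the Role of Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected subspace clustering partitions the $n$ vertices of a graph, each carrying a data point, into $k$ connected clusters that are well described by $m'$-dimensional affine subspaces. Hillebrand et al. proved that for $m'=0$ the problem is NP-hard to approximate within $\Omega(n^{1/2-\varepsilon})$ on grid graphs with holes. In their reduction, both $k$ and the dimension grow with the input. We raise the bound to $n^{1-\varepsilon}$, which is the optimal exponent. It holds for every fixed $k\ge2$, maximum degree three, and one-dimensional data in $\{0,1\}$. On square grids without holes we obtain $n^{1-\varepsilon}$ when $k$ is part of the input, and $n^{1/2-\varepsilon}$ for every fixed $k\ge3$. For $k=2$, in contrast, we give a constant-factor approximation on these grids. For $m'\ge1$ no approximation factor is achievable unless P = NP, even with two clusters on a square grid.

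## 1 Introduction

When measurements are taken at physical locations, one often wants clusters that are both homogeneous and contiguous. Connected clustering [1] models this with a *connectivity graph* in which every cluster has to be connected. Hillebrand et al. [2] combined this constraint with the reconstruction error of principal component analysis in order to divide the ocean into regions of similar sea level behavior. Their connectivity graph is a grid from which the land cells have been removed.

On general graphs the problem is hard to approximate within $n^{1-\varepsilon}$ [3], whereas the bound known for grids is $n^{1/2-\varepsilon}$ [2]. The latter is proved by a reduction from vertex-disjoint paths that uses one cluster and one dimension per terminal pair. For a fixed number of pairs that problem is polynomial [4], so the reduction needs unbounded $k$. This leaves open whether grids are easier than general graphs, and whether few clusters, low dimension or the absence of holes help.

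### 1.1 Our Contributions

*(i)* We prove $n^{1-\varepsilon}$-hardness on grid graphs with holes for every fixed $k\ge2$ and binary data. The exponent is optimal.

*(ii)* On complete square grids we prove $n^{1-\varepsilon}$-hardness if $k$ is part of the input, and $n^{1/2-\varepsilon}$-hardness for every fixed $k\ge3$.

*(iii)* For subspaces of positive dimension we exclude every approximation factor.

*(iv)* We give a constant-factor approximation for $k=2$ and $m'=0$ on complete grids. Hence (i) does not extend to complete grids unless P = NP.

### 1.2 Related Work

*Connected $k$-median/$k$-means:* Gupta et al. [5] proved logarithmic hardness, and Eube et al. [3] proved $n^{1-\varepsilon}$-hardness for $k=2$ on general graphs. Trees and graphs of bounded treewidth are treated in [3, 6], and a recent LP-based approach appears in [7]. Like [2, 3], we create a gap by replacing terminals with many copies of one point. Our algorithm starts from overlapping Steiner trees, a relaxation also used in [3].

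*Two disjoint connected subgraphs:* It is NP-hard to decide whether two terminal sets extend to disjoint connected sets. Gray et al. [8] showed this for planar graphs and Demaine et al. [9] for complete grids. Result (iii) is a short consequence of [9]. Results (i) and (ii) need instances of degree three in which the terminals can be enlarged while everything else stays small, so we give a new reduction. It uses a planar version of spanning trees with conflicting edges [10] and, like [9], the fact that a tree does not separate the plane.

*Convex recoloring:* For binary data the problem is close to recoloring few vertices so that each color becomes connected. This is NP-hard on grids [11] and hard to approximate within $n^{1-\varepsilon}$ on bipartite graphs [12].

*Unconstrained subspace clustering:* Covering points by $k$ lines is NP-hard when $k$ is part of the input [13]. In (iii), both $k$ and the dimension are fixed.

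## 2 Problem Definition, Hardness and Algorithmic Overview

An instance is a connected graph $G=(V,E)$ with $n$ vertices and a point $x_v\in\mathbb Q^m$ for each $v\in V$. As in the reduction of [2], points may coincide. A *grid graph with holes* is a finite connected induced subgraph of $\mathbb Z^2$. A *complete grid* is one whose vertex set is a rectangle.

**Definition 2.1 (Feasible clustering).** A feasible clustering is a partition of $V$ into $k$ nonempty sets $C_1,\dots,C_k$, each inducing a connected subgraph.

**Definition 2.2 (Objectives).** *Connected $m'$-subspace $k$-clustering* asks for a feasible clustering and $m'$-dimensional affine subspaces $S_i$ that minimize $\sum_i\sum_{v\in C_i}d(x_v,S_i)^2$, where $d$ is the Euclidean distance. *Connected $(k,p)$-clustering* asks for a feasible clustering and centers $c_i\in\mathbb R^m$ that minimize $\sum_i\sum_{v\in C_i}d(x_v,c_i)^p$.

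The case $m'=0$ is the case $p=2$. Throughout, $p\ge1$ is a fixed integer and $\varepsilon>0$ is an arbitrary constant.

### 2.1 Hardness

Our main result is the following. All three theorems of this subsection are proved in Appendix A.

**Theorem 2.3.** For every fixed $k\ge2$, connected $(k,p)$-clustering is NP-hard to approximate within $n^{1-\varepsilon}$ on grid graphs with holes, even if the maximum degree is three and all points lie in $\{0,1\}\subset\mathbb R$. Under the Exponential Time Hypothesis, there is a constant $C$ such that no polynomial-time algorithm achieves the factor $n/\log^Cn$ on these instances.

**Theorem 2.4.** On complete square grids with points in $\mathbb R$, connected $(k,p)$-clustering is NP-hard to approximate

- (a) within $n^{1-\varepsilon}$ if $k$ is part of the input, even if $k\le n^\varepsilon$;
- (b) within $n^{1/2-\varepsilon}$ for every fixed $k\ge3$.

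The exponent in Theorems 2.3 and 2.4(a) is optimal. If $r$ is the optimal radius for connected $k$-center, then every feasible clustering costs at least $(r/2)^p$, and a clustering of radius $\alpha r$ costs at most $n(\alpha r)^p$. Drexler et al. [14] achieve $\alpha=O(\log^2k)$ in general and $\alpha=O(1)$ in fixed dimension. This gives an $O(n)$-approximation whenever $k$ or $m$ is fixed (see [3] for $p=1$).

**Theorem 2.5.** For all fixed $k\ge2$ and $m'\ge1$, it is NP-hard to decide whether connected $m'$-subspace $k$-clustering has optimal cost zero, even on complete square grids with points in $\mathbb R^{m'+1}$. Hence no approximation factor is achievable in polynomial time unless P = NP.

### 2.2 Algorithmic Framework

The remaining case on complete grids behaves differently.

**Theorem 2.6.** Connected $(2,p)$-clustering on complete grids has a polynomial-time $O(1)$-approximation, in any dimension.

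The algorithm guesses two centers and computes a cheap connected cluster for each. These clusters may overlap. We then remove the overlap by changing only a proportional number of vertices.

## 3 An Algorithm for Two Clusters on Complete Grids

In this section $G$ is a complete grid, and we call its vertices *pixels*. A set $S\subseteq V$ is *feasible* if $S$ and $V\setminus S$ are both nonempty and connected.

The planar dual $G^*$ consists of a grid of *nodes* and an outer node $o$. Let $\partial S$ be the set of dual edges that separate $S$ from $V\setminus S$. We use three standard facts about planar duality.

- All degrees in $\partial S$ are even, and $\partial(S\triangle S')=\partial S\triangle\partial S'$.
- $S$ is feasible if and only if $\partial S$ is a cycle.
- An edge set with even degrees inside a rectangle of nodes equals $\partial S'$ for a set $S'$ of pixels enclosed by that rectangle.

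### 3.1 Basic Algorithm

We reduce the problem to the following statement.

**Proposition 3.1.** There is a constant $\alpha$ such that, given $A\subseteq V$, one can find in polynomial time a feasible $S$ for which $|S\triangle A|$ is at most $\alpha$ times the minimum.

*Proof of Theorem 2.6.* Let $(S^*,V\setminus S^*)$ be an optimal clustering. As in [2], move each center to the nearest point of its cluster. This at most doubles every distance, so the resulting input points $c_1,c_2$ give cost at most $2^p\,\mathrm{OPT}$. We try all pairs of input points and keep the best result, so we may assume that $c_1,c_2$ are known.

Let $\Delta=d(c_1,c_2)$, $A=\{v: d(x_v,c_1)\le d(x_v,c_2)\}$ and $\Phi_0=\sum_v\min_jd(x_v,c_j)^p$. Let $\Phi(S)$ be the cost of assigning $S$ to $c_1$ and the rest to $c_2$. The distance from a point to its farther center is at least $\Delta/2$, and it exceeds the distance to its nearer center by at most $\Delta$. Therefore
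$$\max\{\Phi_0,\ (\Delta/2)^p|S\triangle A|\}\le\Phi(S)\le2^{p-1}\big(\Phi_0+\Delta^p|S\triangle A|\big).$$
The set $S$ from Proposition 3.1 thus satisfies $\Phi(S)\le2^{p-1}(1+2^p\alpha)\Phi(S^*)=O(\mathrm{OPT})$. ∎

It remains to prove Proposition 3.1. If one side of $G$ has at most 64 pixels, we solve the problem exactly by the standard dynamic program, which sweeps along the other side and stores the colors and the connectivity pattern of the current line. So assume that both sides have at least 65 pixels. Let $S^*$ be a feasible set that minimizes $q=|S^*\triangle A|$.

### 3.2 Initial Clustering

**Lemma 3.2.** One can compute polynomially many pairs $(R,B)$ of connected sets such that for one of them:

1. $R\cup B=V$, the set $R\cap B$ contains no border pixel, and $o$ has degree at most two in $\partial R$;
2. $|R\triangle A|$, $|R\cap B|$ and the number of nodes of degree four in $\partial R$ are all $O(q)$.

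*Proof.* Since $\partial S^*$ is a cycle, $S^*$ meets the border cycle of $G$ in an arc $I$, which may be empty or the whole border. Let $J$ be the rest of the border. We enumerate $I$, a root $\rho\in S^*$ and a root in $V\setminus S^*$.

The rooted prize-collecting Steiner tree problem asks for a tree containing the root that minimizes its edge cost plus the penalties of the vertices it misses. It has a polynomial-time 2-approximation [15]. We apply it to $G-J$ with root $\rho$. The cost of an edge is its number of endpoints outside $A$. The penalty is $10n$ on $I$, one on $A\setminus I$, and zero elsewhere.

A spanning tree of $S^*$ has value at most $4q$. So we obtain a connected set $R\supseteq I$ of value at most $8q$. This value counts every pixel of $R\triangle A$, except for those in $A\cap J$ and possibly $\rho$. The exceptions lie in $S^*\triangle A$, so $|R\triangle A|\le9q$. Symmetrically, we obtain a connected set $B\supseteq J$ that avoids $I$ and satisfies $|B\triangle(V\setminus A)|\le9q$.

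A pixel in both sets or in neither belongs to one of these two symmetric differences, so there are at most $18q$ such pixels. We repeatedly add an uncovered pixel to a set that contains one of its neighbors. This gives property 1 and the first two bounds of property 2. Finally, $\partial S^*$ has no node of degree four, so every such node of $\partial R$ touches a pixel of $R\triangle S^*$. ∎

### 3.3 Establishing Connectivity

We will turn $\partial R$ into a single cycle. This is a discrete version of splitting the vertices of an Eulerian plane graph to obtain a non-crossing Euler tour. The next lemma shows that a rectangle of constant size always has enough room for such a split.

**Lemma 3.3.** Let $Q$ be a grid with between 32 and 63 nodes per side, some of whose corners are forbidden. Let $T$ be a set of non-forbidden boundary nodes, partitioned into classes of even size. Then $Q$ contains node-disjoint paths that avoid the forbidden corners, pair up $T$, and link all classes. That is, the graph on the classes with one edge per path is connected.

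*Proof.* We grow disjoint paths from $T$ and call their loose ends *tips*. Each tip inherits the class of its starting node. When two tips are *joined* by a path, we unite their classes and delete both tips, so classes stay even. A join is *safe* unless the two tips form a whole class and other tips remain.

If all joins are safe, no class runs out of tips before the last join, so all classes end up linked. Among any three tips $u,v,w$, at least one of the joins $uv$ and $vw$ is safe.

We work in rounds on a shrinking rectangle, initially $Q$. At the start of a round all tips lie on its boundary, and all its other nodes are available, except possibly corners. For a corner $c$, let $x,y$ be its two neighbors, $x'$ the other boundary neighbor of $x$, and $c'$ the common inner neighbor of $x$ and $y$. Let $Z$ be the boundary cycle with each corner $c$ replaced by $c'$. A round has five steps, of which Steps 1, 2 and 4 are applied at every corner.

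1. If $c$ is a tip, extend it to $x$ or $y$ if one of them is not a tip. Otherwise join it safely to one of them.
2. If $x',x,y$ are all tips, join $x$ safely to $x'$, or to $y$ through $c'$.
3. While two tips can be joined safely along an unused subpath of $Z$, join them.
4. If $x$ and $y$ are both tips, extend $x$ to $x'$.
5. Extend every tip by one edge inwards, and remove the boundary of the rectangle.

In Step 4 the node $x'$ is unused. It was not a tip in Step 2, since otherwise $x$ would have been joined, and a join passing through it would contain $x$. In Step 5 the tips have distinct inner neighbors because of Step 4. These are unused, since $c'$ is used only by a join that contains both $x$ and $y$. So the invariant is maintained.

Suppose that a round starts with at least one tip and makes $j$ joins. Then $j\ge1$, since otherwise $Z$ would be unobstructed and Step 3 would apply. The joins cut $Z$ into at most $j$ arcs, and after Step 3 each arc has at most two tips. Thus $2j$ tips disappear and at most $2j$ remain, so the number of tips at least halves. As $|T|<256$ and the number of tips is even, seven rounds suffice. The sides always have at least 18 nodes, so the operations at different corners do not interfere. ∎

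**Lemma 3.4.** Let $R,B$ be connected sets with property 1 of Lemma 3.2. Let $X=R\cap B$, and let $g$ be the number of nodes of degree four in $\partial R$. Then a feasible set $S$ with $|S\triangle R|=O(|X|+g)$ can be found in polynomial time.

*Proof.* If $X=\emptyset$, take $S=R$. Otherwise let $F=\partial R$, and let $D$ consist of the duals of all edges incident to $X$. No edge of $D$ meets $o$.

*The graph $F\cup D$ is connected.* If not, some minimal cut of $G^*$ avoids $F\cup D$ and has edges of $F\cup D$ on both sides. It is dual to a cycle $Z$ of $G$. Since $Z$ crosses neither $F$ nor $D$, it lies in $R\setminus B$ or in $B\setminus R$. Every edge of $G$ whose dual is in $F\cup D$ has an endpoint in $R$ and an endpoint in $B$. Hence the one of $R,B$ that avoids $Z$ has pixels on both sides of $Z$. This contradicts its connectivity.

*Tiles.* Split the rows and the columns of $G^*-o$ into at least two intervals each, of 32 to 63 nodes. This partitions the nodes into *tiles*. A tile is *critical* if it contains an endpoint of $D$ or a node of degree four in $F$. It is *marked* if it is critical or one of the at most eight tiles around a critical tile. There are $O(|X|+g)$ marked tiles.

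An edge is *internal* if both its endpoints lie in the same marked tile, and *external* otherwise. A corner of a marked tile has two external edges, and every other node of the tile has at most one. The two external edges at a corner lie on the cycle $\partial\{v\}$ of a single pixel $v$, the *junction* of that corner. This cycle consists of the corners of the tiles around $v$, and possibly $o$.

We flip the membership in $R$ of some pixels.

- (a) For any two marked tiles with a common side, take a pixel in the middle of the gap between them. Flip it if necessary, so that a cut edge joins non-corner nodes of the two tiles.
- (b) Flip every junction of a critical tile whose entire cycle is in the cut.

Let $F_1$ be the new cut. A corner of a marked tile is *closed* if both its external edges are in $F_1$. The *core* of the tile consists of its nodes other than the closed corners. Form a graph $K$ from the external edges of $F_1$ by identifying each core into a single *hub*. If (b) removes an edge at $o$, then it removes both cut edges at $o$. For the next argument we then count $o$ as part of an adjacent hub.

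*The graph $K$ is connected.* By (a), the hubs of marked tiles with a common side are adjacent. So every hub is connected to the hub of a critical tile, and all hubs around a junction of a critical tile lie in one component.

This component also contains the closed corners at that junction. Indeed, by (b) the cycle of the junction is not contained in $F_1$. The maximal $F_1$-path on this cycle through a closed corner therefore has two distinct ends. At least one of them is a corner that is not closed. Hence all nodes of a critical tile lie in the component of its hub.

We now check that the two endpoints of each $e\in F\cup D$ lie in one component of $K$.

- If $e\in D$, they lie in critical tiles that coincide or share a side.
- If $e\in F$ is internal, then both lie in the core, or one is a closed corner. The flips add no edges at corners, so such a corner has degree four in $F$ and the tile is critical.
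- If $e\in F$ is external, then it is an edge of $K$, or it was removed by a flip. In the latter case it joins equal or adjacent hubs.

Every node of $K$ is a hub or a node of $F$, and every critical tile contains a node of $F\cup D$. Since $F\cup D$ is connected, so is $K$.

*Removing the hubs.* In $K$ all hubs have even degree and all other nodes have degree two. Consider a hub, and let $T$ be the set of nodes of its core that have an external edge in $F_1$. The components that remain after deleting the hub partition $T$ into classes. These are even because all degrees are even. Replace the hub by the paths of Lemma 3.3, with the closed corners forbidden. The graph stays connected, and all new nodes have degree two.

After treating all hubs in turn, we have a cycle $\Gamma$ of $G^*$. The set $\Gamma\triangle F_1$ has even degrees and consists of internal edges. It therefore equals $\partial S'$ for a set $S'$ of pixels enclosed by marked tiles. Flipping $S'$ yields a set $S$ with $\partial S=\Gamma$. In total we flipped $O(1)$ pixels per marked tile. ∎

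We apply Lemma 3.4 to every pair from Lemma 3.2 that has property 1, and return the result closest to $A$. This proves Proposition 3.1.

## 4 Conclusion

For $m'=0$, the optimal approximation exponent on grid graphs with holes is one, already for two clusters and binary data. On complete grids it is one for unbounded $k$, while $k=2$ admits a constant factor, which we have not tried to optimize. For fixed $k\ge3$ on complete grids, the gap between $n^{1/2-\varepsilon}$ and $O(n)$ remains open.

## A Theory

### A.1 A grid instance that can be stretched

We reduce from the following problem, which is NP-complete [16].

**Problem A.1 (Planar monotone 3-SAT).** The input is a CNF formula $\varphi$ in which each clause has at most three literals, all positive or all negative. It comes with a plane drawing of its variable-clause graph. The variables lie on a horizontal axis, the positive clauses and their edges lie above it, and the negative ones lie below it. Decide whether $\varphi$ is satisfiable.

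**Step 1: spanning trees with conflicts.** We build a plane multigraph $H_0$. Replace a variable with $t\ge1$ occurrences by a chain of *links* $1,\dots,2t-1$. A link consists of an upper and a lower edge between two consecutive vertices on the axis. The chains of consecutive variables share an end vertex.

Number the occurrences of the variable, first the positive ones from left to right and then the negative ones from left to right. Occurrence $i$ becomes an edge from its clause vertex to link $2i-1$. This edge ends at the right end of the link if the occurrence is positive, and at the left end otherwise.

The following pairs of edges are in *conflict*:

- the lower edges of links $j,j+1$ of a chain for odd $j$, and their upper edges for even $j$;
- a positive occurrence and the upper edge of its link;
- a negative occurrence and the lower edge of its link;
- any two edges at the same clause vertex.

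In each case the two edges are consecutive around a common endpoint.

**Lemma A.2.** $H_0$ has a conflict-free spanning tree if and only if $\varphi$ is satisfiable.

*Proof.* Consider a satisfying assignment. For a true variable take the lower edges of the odd links and the upper edges of the even links. For a false variable do the opposite. Add one true occurrence per clause. This is a conflict-free spanning tree.

Conversely, in a conflict-free spanning tree every clause vertex is a leaf. So the tree contains exactly one edge of every link. If it contains a positive occurrence, then it contains the lower edge of the corresponding link. The conflicts then force the upper edge of the next link, the lower edge of the one after it, and so on. This excludes all negative occurrences of the variable. The occurrences in the tree are therefore consistent, and they satisfy every clause. ∎

**Step 2: two colors.** Subdivide every edge $e$ of $H_0$ by a *switch* $s_e$, and color all resulting edges red. For each conflict $\{e,e'\}$, draw an auxiliary edge $s_es_{e'}$ that cuts off a triangular face at the common endpoint. Call this plane graph $H_1$.

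Place a *face vertex* in every face of $H_1$, and join it by a blue edge to every switch on that face. Then delete the auxiliary edges. Finally, attach to one face vertex a *tail*, which is a path of $k-1$ edges colored alternately blue and red, starting with blue. The result $H$ is a simple connected planar graph in which every switch has exactly two red edges.

**Step 3: the grid.** Every planar graph has a visibility representation with integer coordinates of linear size, computable in polynomial time [17, 18]. In it, vertices are disjoint horizontal segments. Edges are non-overlapping vertical segments that meet only the segments of their two endpoints.

Take such a representation of $H$. Replace each vertex segment $[x_1,x_2]\times\{y\}$ by a *gadget*, the boundary cycle of the rectangle $[6x_1-2,6x_2+2]\times[4y-1,4y+1]$. Replace each edge segment $\{x\}\times[y_1,y_2]$ by a *wire* of the same color, the path $\{6x\}\times[4y_1+1,4y_2-1]$.

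We modify the gadget of every switch. Let $a,b$ be the vertices where its red wires attach, and let $a',b'$ be their counterclockwise neighbors on the cycle. Delete the edges $aa'$ and $bb'$, and connect $a'$ to $b'$ through the middle row of the rectangle. The gadget is now a path from $a$ to $b$ that contains all attachment points.

Call the resulting graph $G_0=(V_0,E_0)$. It is a connected subgraph of the grid on $[0,w]^2$, where $w\ge2$ is polynomial in $|\varphi|$, and it has maximum degree three. Its vertices in rows $y\equiv2\pmod4$ are the *terminals*. Each terminal is an inner vertex of a wire and takes the color of that wire. Every wire contains a terminal.

A *separating family* is a family of disjoint connected vertex sets that covers all terminals and in which no set contains terminals of both colors.

**Lemma A.3.** If $\varphi$ is satisfiable, then $V_0$ has a partition into $k$ sets that is a separating family.

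*Proof.* Let $T$ be a conflict-free spanning tree of $H_0$. Call a switch red if its edge is in $T$, and blue otherwise. Ignore the tail at first.

The first set consists of the gadgets of the vertices of $H_0$, the gadgets of the red switches, and the inner vertices of the red wires. It is connected because $T$ is.

The second set consists of the gadgets of the face vertices and blue switches, and the inner vertices of the blue wires. To see that it is connected, it suffices to connect the face vertices. The subdivided tree $T$ does not separate the plane, so we can walk between any two faces of $H_1$ while crossing only edges outside it. Such an edge is half of an edge not in $T$, or it is auxiliary. In both cases one of its endpoints is a blue switch, since $T$ is conflict-free. This switch is adjacent to the face vertices on both sides of the edge.

Now group the inner vertices of each tail wire with the gadget at its far end. The first group joins the second set, and the others form the remaining $k-2$ sets. ∎

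**Lemma A.4.** If $G_0$ has a separating family of at most $k$ sets, then $\varphi$ is satisfiable.

*Proof.* Pick a terminal $t_j$ on the $j$-th wire of the tail. For $j\ge2$, the set containing $t_j$ misses the cut vertex $t_{j-1}$. So these $k-2$ sets are distinct and lie within the tail. The terminals outside the tail are therefore covered by two sets, $R$ for the red ones and $B$ for the blue ones.

Call an edge $e$ of $H_0$ *used* if the whole gadget of $s_e$ lies in $R$. A path in $R$ cannot traverse a blue wire. It can pass through the gadget of $s_e$ from one red wire to the other only if $e$ is used. Since $R$ connects the red wires of all vertices of $H_0$, the used edges contain a spanning tree of $H_0$.

Suppose that two used edges $e,e'$ are in conflict. Apart from possibly the tail, the face vertex of their triangle is adjacent only to $s_e$ and $s_{e'}$. Then $R$ separates the terminals on its wires from those on the wires of the other face vertices, although $B$ is connected. So the spanning tree is conflict-free, and Lemma A.2 applies. ∎

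### A.2 Hardness on grid graphs with holes

We replace every terminal by a long path and fold these paths into a square. Let $N$ be a positive integer. For $x\in\{0,\dots,w\}$ consider the lattice path
$$(x,0)\to(x,w{+}1{-}x)\to(N{+}x,w{+}1{-}x)\to(N{+}x,w{+}2{+}x)\to(x,w{+}2{+}x)\to(x,2w{+}3).$$
These paths are pairwise disjoint. Their lower halves lie on translates of one monotone staircase by the vectors $(x,-x)$, and their upper halves are mirror images of the lower halves. Stacking $N$ copies gives a strip of height $N(2w+3)$. In it, path $x$ starts and ends in column $x$ and has at least $N^2$ vertices.

The rows $y\equiv2\pmod 4$ of $G_0$ contain only terminals, and all edges at terminals are vertical. We replace each such row by a strip, keeping path $x$ exactly if the row has a terminal in column $x$. Then we double all coordinates, which subdivides every edge once.

The result $G_N$ is an induced subgraph of $\mathbb Z^2$ of maximum degree three, contained in a square of side $O(w^2N)$. It is a subdivision of $G_0$. Each terminal $t$ has become a path $P_t$ of at least $N^2$ vertices of degree two, and at most $|V_0|+|E_0|=O(w^2)$ vertices lie outside these paths. We set $x_v=1$ on the paths of blue terminals and $x_v=0$ everywhere else.

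**Lemma A.5.** If $\varphi$ is satisfiable, then $G_N$ has a feasible clustering of cost $O(w^2)$. Otherwise every partition of $G_N$ into at most $k$ connected clusters costs at least $2^{-p}N^2$.

*Proof.* In the first case take the partition from Lemma A.3. Put $P_t$ into the cluster of $t$, and each remaining subdivision vertex into the cluster of a neighbor. Use center 1 for clusters with blue terminals and center 0 for the others. Only vertices outside the paths $P_t$ pay, and each pays at most one.

Now consider a partition of cost less than $2^{-p}N^2$. Call a cluster red if its center is below $1/2$, and blue otherwise. A vertex of $P_t$ whose cluster does not have the color of $t$ pays at least $2^{-p}$. Hence some vertex of each $P_t$ lies in a cluster of the right color. We regard $G_N$ as a subdivision of $G_0$ in which this vertex plays the role of $t$. Restricting the clusters to $V_0$ then gives a separating family, and $\varphi$ is satisfiable by Lemma A.4. ∎

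*Proof of Theorem 2.3.* We have $N^2\le n=O(w^4N^2)$. The gap in Lemma A.5 is thus $\Omega(N^2/w^2)=\Omega(n/w^6)$. Take $N=w^a$ for a sufficiently large constant $a$. Then the reduction is polynomial and the gap exceeds $n^{1-\varepsilon}$.

The Exponential Time Hypothesis excludes a running time of $2^{o(s)}$ for 3-SAT with $s$ variables. Reduce such an instance to Problem A.1, so that $w=s^{O(1)}$, and take $N=2^{\lceil\sqrt s\rceil}$. Then $\log n=\Theta(\sqrt s)$, so the gap exceeds $n/\log^Cn$ for some constant $C$. A polynomial-time algorithm with this factor would solve 3-SAT in time $2^{O(\sqrt s)}$. ∎

### A.3 Hardness on complete grids

In this subsection $G_0$ and $G_N$ are built for two clusters.

*Proof of Theorem 2.4(a).* Place $G_N$ in the interior of a square grid of side $O(w^2N)$, and give all new vertices the value $N^2+1$. Let $h$ be the number of components of the new vertices, and set $k=h+2$. Because the coordinates were doubled, the new vertices in each face of $G_N$ are connected. Hence $h$ is the number of faces of $G_0$, which is $O(w^2)$.

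If $\varphi$ is satisfiable, we make each of the $h$ components a cluster and obtain cost $O(w^2)$.

Conversely, a cluster that contains both an old and a new vertex costs at least $(N^2/2)^p\ge2^{-p}N^2$. Any cheaper solution therefore spends at least $h$ clusters on the new vertices and partitions $G_N$ into at most two clusters. By Lemma A.5, $\varphi$ is then satisfiable.

The gap is again $\Omega(n/w^6)$. For $N=w^a$ with $a$ large, it exceeds $n^{1-\varepsilon}$ and we have $k\le n^\varepsilon$. ∎

For fixed $k$ we let all holes share one cluster. We choose its value so that cutting a path at one vertex is affordable, while building a second path next to it is not.

*Proof of Theorem 2.4(b).* Let $M\ge k$ be an integer and $L=M^p$. Scale the drawing of $G_0$ by $6L$, and place it in the grid on $[-6L,6L(w+1)]^2$. The *block* of a terminal consists of the vertices within $\ell_\infty$-distance $L$ of it. The *foreground* consists of the blocks and of all vertices on the drawing.

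Blue blocks get value 1, and the rest of the foreground gets value 0. The first $k-3$ vertices of the top row are *outliers*, with values $M+jL^2$ for $j=1,\dots,k-3$. All remaining vertices form the *background* and get value $M$.

*Suppose that $\varphi$ is satisfiable.* Take a spanning tree of each of the two sets from Lemma A.3. For every edge of $G_0$ in neither tree, remove the midpoint of its scaled copy from the foreground. What remains consists of two connected sets, which get the centers 0 and 1.

The removed midpoints and the background form a cluster with center $M$. It is connected, because the background within each face is connected and the two trees do not separate the plane. The outliers become singletons. Only vertices on the drawing pay: the removed midpoints pay $L$ each, and the others at most one. The total cost is $O(Lw^2)$.

*Suppose that some solution costs less than $2^{-p}L^2$.* Then the outliers are singletons. Each of the values $0,1,M$ occurs more than $L^2$ times, so each has a center at distance less than $1/2$. Call the three corresponding clusters $C_0,C_1,C_M$. Blocks have more than $L^2$ vertices, so $C_0$ meets every red block and $C_1$ meets every blue block.

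A background vertex in $C_0\cup C_1$ pays at least $(M-3/2)^p\ge2^{-p}L$. So there are fewer than $L$ such vertices. By connectivity, $C_0\cup C_1$ stays within $\ell_\infty$-distance $2L$ of the drawing.

Divide this neighborhood into a square of radius $2L$ around each vertex of $G_0$ and, for each edge, the rectangle between the squares of its endpoints. Grid edges between different parts only join a rectangle to one of its two squares. Each rectangle has $2L-1$ cross-sections, and each cross-section contains exactly one foreground vertex.

Say that a cluster *crosses* an edge of $G_0$ if it meets all cross-sections of its rectangle. The edges crossed by $C_0$ connect all red terminals, and those crossed by $C_1$ connect all blue terminals. No edge is crossed by both, since that would require at least $2L-1$ background vertices.

Choose minimal trees $T_R$ and $T_B$ within these two edge sets that contain the red and the blue terminals, respectively. They are edge-disjoint, each has at least one edge, and their leaves are terminals of their own color. A common vertex would thus be a non-terminal of degree at least four or a terminal of degree at least three. Neither exists in $G_0$. So the two trees form a separating family, and $\varphi$ is satisfiable by Lemma A.4.

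Since $n=\Theta(w^2L^2)$, the gap is $\Omega(L/w^2)=\Omega(\sqrt n/w^3)$. For $M=w^a$ with $a$ large, this exceeds $n^{1/2-\varepsilon}$. ∎

### A.4 Subspaces of positive dimension

We reduce from the following problem, which is NP-complete [9, Theorem 2].

**Problem A.6 (Connected partition completion).** The input is a complete square grid in which some vertices have color 1 or 2. Decide whether the other vertices can be colored so that both color classes are connected.

The reduction in [9] uses one gadget per vertex of its input graph, and every gadget has precolored vertices of both colors. We may therefore assume that the side length and the number of precolored vertices of each color exceed the constant $km'$.

*Proof of Theorem 2.5.* Surround the grid by $k-2$ frames of width one, precolored $3,\dots,k$, and number all vertices $1,\dots,n$. Uncolored vertices get the origin of $\mathbb R^{m'+1}$. A vertex with number $\tau$ and color $j$ gets the point $(\tau,\tau^2,\dots,\tau^{m'},j\tau)$.

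Let $U_j=\{y\in\mathbb R^{m'+1}:y_{m'+1}=jy_1\}$. The origin lies in every $U_j$, and a point of color $j$ lies in $U_i$ only for $i=j$. By the Vandermonde determinant, any $m'+1$ points of color $j$ affinely span $U_j$.

A solution of Problem A.6, together with the frames and the subspaces $U_j$, is a clustering of cost zero.

Conversely, consider a clustering of cost zero. Each color $j$ has more than $km'$ vertices, so some cluster contains $m'+1$ of them and has subspace $U_j$. Hence the $k$ subspaces are exactly $U_1,\dots,U_k$, and every precolored vertex lies in the cluster of its color. The clusters of colors 1 and 2 are then disjoint connected subsets of the original grid. We repeatedly add an uncovered vertex of that grid to an adjacent one of these two sets. This yields a solution of Problem A.6. ∎
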